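# A Short Proof of the Asymptotic Properties of Regressed-PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence rates of Chen, Roussanov, and Wang for semiparametric conditional factor models. The proof consists of one second-moment lemma and two linear inequalities. It needs no preliminary rate, no fourth moments, no independence of characteristics across assets, and no matrix concentration, and it allows a larger sieve. The same calculation, together with an elementary coupling lemma, yields their Gaussian approximation.

## 1 Introduction

A characteristic can predict returns because it measures exposure to risk or because it signals mispricing. Chen, Roussanov, and Wang (2021), henceforth CRW, separate the two roles in the model
$$y_{it}=\alpha(z_{it})+\beta(z_{it})'f_t+\varepsilon_{it},\qquad i\le N,\ t\le T.\tag{1}$$
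The return $y_{it}$ and the $M$ characteristics $z_{it}$ are observed, while the functions $\alpha,\beta$ and the $K$ factors $f_t$ are not. Their estimator, *regressed-PCA*, takes principal components of the coefficients from Fama and MacBeth (1973) regressions on a sieve of size $J$. Their main result, Theorem 4.1, gives its rates of convergence whether or not $T$ grows. Their Theorem 4.2 adds a Gaussian approximation. The first is proved through a preliminary theorem and twelve lemmas, and the second through five further lemmas.

We prove each theorem with one lemma. First, we condition on the characteristics, so the rate proof never compares sample and population Gram matrices. Second, we bound the loading error and the noise in the estimated factors in terms of each other, and solve the two inequalities. This gives the final rate at once. Third, an exact identity relates the estimated loadings to least squares with known factors, which gives the distribution. The rate theorem turns out to hold without CRW's Assumption B.5. We do not revisit their bootstrap, their specification test, or their estimators of $K$.

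The argument draws on three lines of work. In factor analysis, expanding the eigenvector equation goes back at least to Bai (2003), and Bai and Ng (2020) shorten such proofs by using matrix norms and convenient rotations. Our starting identity (B.1) is of this kind. It is also CRW's starting point, and it appears as equation (3.3) of Choi and Yuan (2025), who study a linear model with sub-Gaussian errors that are independent across assets. The asymptotic equivalence of principal components and infeasible least squares is well known; see Barigozzi (2023).

In perturbation theory, Cai and Zhang (2018) bound left and right singular subspaces separately through projections of the noise. Our inequality (B.3) has the form of their bound, and we derive it directly. In Gaussian approximation, CRW invoke Yurinskii's coupling (Pollard, 2002, Chapter 10). We obtain the same rate in mean by the classical combination of smoothing and Lindeberg's replacement method. No novelty is claimed for that lemma; see Raič (2018) for related bounds for Lipschitz test functions.

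Section 2 recalls the estimator and explains where the proof becomes shorter. Section 3 states the theorems, and Section 4 concludes. The appendices contain the assumptions, the complete proofs, and an example concerning one assumption.

## 2 Estimation Method

Throughout, $K$ and $M$ are fixed and, as in CRW, the factors are nonrandom. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. A bar denotes an average over $t$.

### 2.1 Regressed-PCA

Given basis functions $\phi_1,\dots,\phi_J$, let $\phi(z)\in\mathbb R^{JM}$ have entries $\phi_j(z_m)$. The sieve representation is
$$\alpha(z)=a'\phi(z)+r(z),\qquad \beta(z)=B'\phi(z)+\delta(z),$$
with approximation errors $r$ and $\delta$. Let $\phi_{it}=\phi(z_{it})$, let $\Phi_t$ have rows $\phi_{it}'$, and put $\hat Q_t=\Phi_t'\Phi_t/N$. Stack returns and errors in $Y_t,\varepsilon_t\in\mathbb R^N$. The first step computes
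$$\tilde Y_t=(\Phi_t'\Phi_t)^{-1}\Phi_t'Y_t,\qquad \tilde Y=(\tilde Y_1,\dots,\tilde Y_T).$$
Let $M_T=I_T-1_T1_T'/T$. The second step collects $K$ leading orthonormal eigenvectors of $\tilde YM_T\tilde Y'/T$ in $\hat B$ and sets
$$\hat a=(I-\hat B\hat B')\bar{\tilde Y},\qquad \hat f_t=\hat B'\tilde Y_t,\qquad \hat\alpha(z)=\hat a'\phi(z),\qquad \hat\beta(z)=\hat B'\phi(z).$$
The matrices $F$ and $\hat F$ have rows $f_t'$ and $\hat f_t'$.

### 2.2 Key Properties

Define the first-step errors and the centered factors by
$$u_t=\tilde Y_t-a-Bf_t,\qquad U=\frac{(u_1,\dots,u_T)}{\sqrt T},\qquad G=\frac{M_TF}{\sqrt T},\qquad \Sigma=G'G.$$
Probability enters the rate proof only through the three bounds of Lemma B.1:
$$\begin{aligned}
\|U\|&=O_p\big(J^{-\kappa}+\sqrt{J/N}\big),\\
\|(a,B)'U\|&=O_p\big(J^{-\kappa}+\sqrt{1/N}\big),\\
\|(\bar u,UG)\|&=O_p\big(J^{-\kappa}+\sqrt{J/(NT)}\big).
\end{aligned}\tag{2}$$
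Here $J^{-\kappa}$ is the order of the sieve error. Restricting to finitely many fixed directions saves a factor $\sqrt J$ in the noise, and averaging over time saves a factor $\sqrt T$.

### 2.3 Comparing Proofs

The main difference from CRW lies in the second bound in (2). They replace $\hat Q_t^{-1}$ by its population counterpart and control the difference by symmetrization and a noncommutative Khinchin inequality. That step is the source of their fourth-moment and independence conditions.

The replacement can be avoided. Given the characteristics, the regression weights are fixed and have operator norm $O(N^{-1/2})$. The covariance matrix of $\varepsilon_t$ has bounded row sums, hence bounded operator norm. The regression noise therefore has conditional variance $O(1/N)$ in every fixed unit direction. This is the usual variance bound for series regression (Newey, 1997). CRW use a version of it when estimating $K$, but not for their rate theorem.

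## 3 Econometric Analysis

### 3.1 Rate of Convergence

Let $H=(F'M_T\hat F)(\hat F'M_T\hat F)^{-1}$ be CRW's rotation matrix, and let $\xi_J^2=\sup_x\sum_{j\le J}\phi_j(x)^2$.

**Theorem 3.1.** *Let Assumptions A.1–A.4 hold. Let $N\to\infty$, let $T\ge K+1$ be fixed or growing, and let $J\to\infty$ with $J=o(N)$ and $J^2=O(NT)$. Then*
$$\|\hat a-a\|^2+\|\hat B-BH\|^2=O_p\Big(\frac1{J^{2\kappa}}+\frac J{N^2}+\frac J{NT}\Big),$$
$$\frac1T\|\hat F-F(H')^{-1}\|^2=O_p\Big(\frac1{J^{2\kappa}}+\frac1N\Big),$$
$$\sup_z|\hat\alpha(z)-\alpha(z)|^2+\sup_z\|\hat\beta(z)-H'\beta(z)\|^2=O_p\Big(\frac1{J^{2\kappa-1}}+\frac{J^2}{N^2}+\frac{J^2}{NT}\Big)\max_{j\le J}\sup_x|\phi_j(x)|^2 .$$

These are the five rates of CRW's Theorem 4.1. To compare the growth conditions, note that Assumption A.1 gives $cJM\le\operatorname{tr}\hat Q_1\le M\xi_J^2$ with positive probability for large $N$. Hence
$$cJ\le\xi_J^2\le J\max_{j\le J}\sup_x|\phi_j(x)|^2.\tag{3}$$
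CRW's condition $J^2\xi_J^2\log J=o(N)$ thus forces $J^3=o(N)$ and implies both of ours.

### 3.2 Asymptotic Distribution

Put $f_t^\dagger=(1,(f_t-\bar f)')'$, $Q_t=E\hat Q_t$, and
$$\Omega=\frac1{NT}\sum_{i,t,s}E[\varepsilon_{it}\varepsilon_{is}]\,\big(f_t^\dagger f_s^{\dagger\prime}\big)\otimes\big(Q_t^{-1}E[\phi_{it}\phi_{is}']Q_s^{-1}\big).$$
Take a spectral decomposition $\Sigma^{1/2}B'B\Sigma^{1/2}=\Upsilon\mathcal V\Upsilon'$ with eigenvalues in decreasing order, and set $\mathcal H=\Sigma^{1/2}\Upsilon\mathcal V^{-1/2}$. For a $JM\times(K+1)$ matrix $\mathbb N=(\mathbb N_1,\mathbb N_2)$ with first column $\mathbb N_1$, CRW define
$$\mathbb G_B=\mathbb N_2B'B\mathcal H\mathcal V^{-1},\qquad \mathbb G_a=(I-B\mathcal H\mathcal H'B')(\mathbb N_1-\mathbb G_B\mathcal H^{-1}\bar f)-B\mathcal H\mathbb G_B'a.$$
Since $\Sigma B'B\mathcal H=\mathcal H\mathcal V$ and $\mathcal H\mathcal H'=(B'B)^{-1}$, these reduce to
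$$\begin{aligned}
\mathbb G_B&=\mathbb N_2\Sigma^{-1}\mathcal H,\\
\mathbb G_a&=\big(I-B(B'B)^{-1}B'\big)(\mathbb N_1-\mathbb N_2\Sigma^{-1}\bar f)-B(B'B)^{-1}\Sigma^{-1}\mathbb N_2'a.
\end{aligned}\tag{4}$$

**Theorem 3.2.** *Let Assumptions A.1–A.5 hold. Let $N\to\infty$, $T\ge K+1$, and $J\to\infty$ with $J^2\xi_J^2=O(N)$. Put*
$$\Delta=\frac{\sqrt{NT}}{J^\kappa}+\sqrt{\frac{TJ}N}+\frac{J^{5/6}}{N^{1/6}}+\frac{J\xi_J}{\sqrt N}.$$
*On a possibly enlarged probability space, there is $\mathbb N$ with $\operatorname{vec}\mathbb N\sim N(0,\Omega)$ such that*
$$\|\sqrt{NT}(\hat a-a)-\mathbb G_a\|+\|\sqrt{NT}(\hat B-BH)-\mathbb N_2\Sigma^{-1}H\|=O_p(\Delta).$$
*If Assumption A.6 also holds, then $\|\sqrt{NT}(\hat B-BH)-\mathbb G_B\|=O_p(\Delta)$.*

This contains CRW's Theorem 4.2. The first three terms of $\Delta$ are theirs. Their fourth term, $\sqrt{J\xi_J}\,(\log J)^{1/4}/N^{1/4}$, dominates ours because $J\xi_J/\sqrt N$ is bounded. The result for $\hat a$ requires no distinctness of eigenvalues.

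## 4 Conclusion

The rates of regressed-PCA follow from three second-moment bounds on the first-step errors and a few lines of matrix algebra. Independence across assets, fourth moments, and the population Gram matrix are used only for the Gaussian approximation.

## Appendix A – Assumptions

The positive constants $c$ and $C$ do not depend on $N,T,J$ or on any index. In the proofs, $C$ may change from line to line.

**Assumption A.1 (Basis functions).** The event $\mathcal E=\{\min_t\lambda_{\min}(\hat Q_t)\ge c\}$ has probability tending to one, and $E[\phi_j(z_{it,m})^2]\le C$.

**Assumption A.2 (Loadings and factors).** The eigenvalues of $B'B$ lie in $[c,C]$, $\|f_t\|\le C$, and $\lambda_{\min}(\Sigma)\ge c$. For some $\kappa>1/2$, $\sup_z|r(z)|+\sup_z\|\delta(z)\|\le CJ^{-\kappa}$.

**Assumption A.3 (Errors).** The array $\{\varepsilon_{it}\}$ has mean zero and is independent of $Z=\{z_{it}\}$. Moreover,
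$$\max_{i,t}\sum_j|E[\varepsilon_{it}\varepsilon_{jt}]|\le C,\qquad \sum_{i,j,t,s}|E[\varepsilon_{it}\varepsilon_{js}]|\le CNT.$$

**Assumption A.4 (Intercept).** $a'B=0$ and $\|a\|\le C$.

These are implied by CRW's Assumptions B.1–B.4, respectively. The remaining two concern only Theorem 3.2.

**Assumption A.5 (Distribution).** The paths $(z_{it})_{t\le T}$ are independent across $i$, and so are the paths $(\varepsilon_{it})_{t\le T}$. Moreover, $\lambda_{\min}(Q_t)\ge c$, $E[\phi_j(z_{it,m})^4]\le C$, and $\sum_{t,s,p,q}|E[\varepsilon_{it}\varepsilon_{is}\varepsilon_{ip}\varepsilon_{iq}]|\le CT^2$.

This is implied by CRW's B.5(i)–(iii) and B.6(ii)–(iii). Their B.5(iv) is never needed.

**Assumption A.6 (Rotation).** The eigenvalues of $\Sigma B'B$ are at least $c$ apart. The columns of $\hat B$ are signed so that $\hat B'B\mathcal H$ has a nonnegative diagonal.

This is CRW's distinct-eigenvalue condition B.6(i), with two conventions made explicit. Both are used when they prove $H-\mathcal H\to0$ in their Lemma C.15. Signs must be matched because reversing a column of $\hat B$ reverses that column of $H$. Appendix C shows that distinctness must be understood uniformly.

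## Appendix B – Proofs of Theoretical Results

We write $x\lesssim y$ for $x\le O_p(1)\,y$. Stochastic orders of matrices refer to $\|\cdot\|$. Statements involving inverses of random matrices hold with probability tending to one.

### B.1 Proof of Theorem 3.1

The bounds (2) are proved in Lemma B.1 below. In particular, $\|U\|=o_p(1)$.

*Step 1: Loadings.* Put $X=\tilde YM_T/\sqrt T=BG'+UM_T$, so that $XX'\hat B=\hat BV$ with $V=\hat B'XX'\hat B$ diagonal. We have $\|X\|=O_p(1)$. By Weyl's inequality, the $K$th singular value satisfies
$$\sigma_K(X)\ge\sigma_K(BG')-\|U\|\ge c-o_p(1).$$
Thus $V^{-1}$ and $L=X'\hat BV^{-1}$ are $O_p(1)$. Since $X'\hat B=M_T\hat F/\sqrt T$, we have $H=G'L=O_p(1)$. Also $XL=\hat B$ and $M_TL=L$. Therefore
$$D:=\hat B-BH=UL,\qquad L=(GB'\hat B+M_TU'\hat B)V^{-1}.\tag{B.1}$$
From (B.1) and from $\hat B=BH+D$, respectively,
$$\|D\|\lesssim\|UG\|+\|U\|\,\|\hat B'U\|,\qquad \|\hat B'U\|\lesssim\|B'U\|+\|U\|\,\|D\|.\tag{B.2}$$
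Insert the second inequality into the first. The coefficient of $\|D\|$ on the right is $O_p(\|U\|^2)=o_p(1)$, so that term can be moved to the left. By (2),
$$\|D\|\lesssim\|UG\|+\|U\|\,\|B'U\|\lesssim\tau:=J^{-\kappa}+\frac{\sqrt J}N+\sqrt{\frac J{NT}}.\tag{B.3}$$
The second inequality in (B.2) now gives
$$\|\hat B'U\|\lesssim J^{-\kappa}+\frac1{\sqrt N}\Big(1+\frac JN+\frac J{\sqrt{NT}}\Big)\lesssim J^{-\kappa}+\frac1{\sqrt N}.\tag{B.4}$$

*Step 2: Intercept and factors.* Since $(\hat B'B)H=I-\hat B'D=I+o_p(1)$, the matrix $H$ is invertible and $H^{-1}=O_p(1)$. Substituting $B=(\hat B-D)H^{-1}$ gives
$$\tilde Y_t=a+\hat BH^{-1}f_t+u_t-DH^{-1}f_t.$$
Also $\hat B'a=D'a$, because $B'a=0$. The definitions of $\hat a$ and $\hat f_t$, with $D=UL$, then give
$$\hat a-a=(I-\hat B\hat B')(\bar u-DH^{-1}\bar f)-\hat BD'a,\tag{B.5}$$
$$\hat f_t-H^{-1}f_t=L'U'a+\hat B'u_t-\hat B'ULH^{-1}f_t.$$
Hence, by (2), (B.3), and (B.4),
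$$\|\hat a-a\|\lesssim\|\bar u\|+\|D\|\lesssim\tau,$$
$$\frac1T\sum_t\|\hat f_t-H^{-1}f_t\|^2\lesssim\|a'U\|^2+\|\hat B'U\|^2\lesssim J^{-2\kappa}+\frac1N.$$

*Step 3: Functions.* We have $\hat\alpha-\alpha=(\hat a-a)'\phi-r$ and $\hat\beta-H'\beta=D'\phi-H'\delta$. Since $\|\phi(z)\|^2\le M\xi_J^2$, both squared suprema are $O_p(\xi_J^2\tau^2+J^{-2\kappa})$. By (3), this is $O_p(J\tau^2)\max_{j\le J}\sup_x|\phi_j(x)|^2$. ∎

#### B.1.1 Technical Lemma

**Lemma B.1.** *Under Assumptions A.1–A.4, the bounds (2) hold. Moreover, for any vectors $x_{it}$ that are functions of $Z$,*
$$E\Big\|\frac1{\sqrt{NT}}\sum_{i,t}x_{it}\varepsilon_{it}\Big\|^2\le C\max_{i,t}E\|x_{it}\|^2.\tag{B.6}$$

**Proof.** By independence, the left side of (B.6) equals $(NT)^{-1}\sum_{i,j,t,s}E[x_{it}'x_{js}]E[\varepsilon_{it}\varepsilon_{js}]$. The Cauchy–Schwarz inequality and Assumption A.3 give (B.6).

Let $W_t=(\Phi_t'\Phi_t)^{-1}\Phi_t'$ on $\mathcal E$, and $W_t=0$ otherwise. This matrix is a function of $Z$. On $\mathcal E$ we have $W_tW_t'=\hat Q_t^{-1}/N$, so $\|W_t\|_2^2\le1/(cN)$. On the same event, $u_t-W_t\varepsilon_t$ is $W_t$ times the vector with entries $r(z_{it})+\delta(z_{it})'f_t$. That vector has norm at most $C\sqrt NJ^{-\kappa}$, so
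$$\max_t\|u_t-W_t\varepsilon_t\|\le CJ^{-\kappa}\quad\text{on }\mathcal E.\tag{B.7}$$
This contributes $O(J^{-\kappa})$ to each norm in (2). We may therefore replace $u_t$ by $W_t\varepsilon_t$.

The operator norm of the symmetric matrix $E[\varepsilon_t\varepsilon_t']$ is at most its largest absolute row sum, which is at most $C$. For any nonrandom matrix $A$, it follows that
$$E\big[\|A'W_t\varepsilon_t\|^2\mid Z\big]\le C\|A'W_t\|^2\le C\|A\|^2/N.$$
Average over $t$ and apply Markov's inequality. The choices $A=I_{JM}$ and $A=(a,B)$ give the first two bounds in (2).

For the third, note that $(\bar u,UG)=T^{-1}\sum_tu_tf_t^{\dagger\prime}$. By (B.7),
$$\sqrt{NT}\operatorname{vec}(\bar u,UG)=\frac1{\sqrt{NT}}\sum_{i,t}1_{\mathcal E}\big(f_t^\dagger\otimes\hat Q_t^{-1}\phi_{it}\big)\varepsilon_{it}+O_p\big(\sqrt{NT}J^{-\kappa}\big).\tag{B.8}$$
The first term on the right is $O_p(\sqrt J)$ by (B.6), since $E\|\phi_{it}\|^2\le CJ$. ∎

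### B.2 Proof of Theorem 3.2

By (3), $J^3=O(N)$, so everything in Appendix B.1 applies.

*Step 1: The linear term.* By independence across $i$,
$$E\|\hat Q_t-Q_t\|^2\le N^{-2}\sum_iE\|\phi_{it}\|^4\le CJ^2/N.$$
On $\mathcal E$, the identity $\hat Q_t^{-1}-Q_t^{-1}=\hat Q_t^{-1}(Q_t-\hat Q_t)Q_t^{-1}$ gives
$$\|(\hat Q_t^{-1}-Q_t^{-1})\phi_{it}\|\le C\xi_J\|\hat Q_t-Q_t\|.$$
By (B.6), replacing $\hat Q_t$ with $Q_t$ in (B.8) thus costs $O_p(J\xi_J/\sqrt N)$. Since $P(\mathcal E)\to1$,
$$\sqrt{NT}\operatorname{vec}(\bar u,UG)=\sum_i\zeta_i+O_p(\Delta),\qquad \zeta_i=\frac1{\sqrt{NT}}\sum_t\big(f_t^\dagger\otimes Q_t^{-1}\phi_{it}\big)\varepsilon_{it}.$$
The $\zeta_i$ are independent and centered. Their sum has covariance $\Omega$, and $\operatorname{tr}\Omega\le CJ$ by (B.6). Expanding the fourth power and using Hölder's inequality,
$$E\|\zeta_i\|^4\le\frac C{(NT)^2}\max_tE\|\phi_{it}\|^4\sum_{t,s,p,q}|E[\varepsilon_{it}\varepsilon_{is}\varepsilon_{ip}\varepsilon_{iq}]|\le\frac{CJ^2}{N^2}.$$
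Hence $\sum_iE\|\zeta_i\|^3\le CJ^{3/2}/\sqrt N$. Lemma B.2 with $d=JM(K+1)$ provides $\mathbb N$ with $\operatorname{vec}\mathbb N\sim N(0,\Omega)$ and mean coupling error $O(J^{5/6}/N^{1/6})$. Consequently,
$$\sqrt{NT}(\bar u,UG)=\mathbb N+O_p(\Delta),\qquad \|\mathbb N\|\,\|U\|\lesssim J^{1/2-\kappa}+\frac J{\sqrt N}\lesssim\Delta.\tag{B.9}$$

*Step 2: The estimators.* The matrix $\Pi=M_T-G\Sigma^{-1}G'$ is an orthogonal projection with $\Pi G=0$ and $\Pi M_T=\Pi$. Since $L=M_TL=G\Sigma^{-1}H+\Pi L$, (B.1) gives the exact identity
$$D=UG\Sigma^{-1}H+U\Pi U'\hat BV^{-1}.\tag{B.10}$$
Here $UG\Sigma^{-1}$ is the error of the least squares estimator of $B$ when the factors are known. By (2) and (B.4), the last term is $O_p(J^{-\kappa}+\sqrt J/N)$. Therefore (B.9) yields
$$\sqrt{NT}D=\mathbb N_2\Sigma^{-1}H+O_p(\Delta).\tag{B.11}$$
Substitution in (B.5) gives
$$\sqrt{NT}(\hat a-a)=(I-\hat B\hat B')(\mathbb N_1-\mathbb N_2\Sigma^{-1}\bar f)-\hat BH'\Sigma^{-1}\mathbb N_2'a+O_p(\Delta).$$
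By (B.1), $\hat B=BH+O_p(\|U\|)$. So $\hat B'\hat B=I$ implies $H'B'BH=I+O_p(\|U\|)$, and hence $HH'=(B'B)^{-1}+O_p(\|U\|)$. It follows that
$$\hat B\hat B'=B(B'B)^{-1}B'+O_p(\|U\|),\qquad \hat BH'=B(B'B)^{-1}+O_p(\|U\|).$$
By (B.9) and (4), $\sqrt{NT}(\hat a-a)=\mathbb G_a+O_p(\Delta)$.

*Step 3: The rotation.* Suppose Assumption A.6 holds. We use the one-vector form of the argument of Davis and Kahan (1970). The columns $b_k$ of $B\mathcal H$ are orthonormal eigenvectors of $B\Sigma B'$. Each has eigenvalue $\mathcal V_{kk}\ge c^2$, which is bounded away from the rest of the spectrum. For the $k$th column $\hat b_k$ of $\hat B$, Weyl's inequality gives
$$\|(B\Sigma B'-\mathcal V_{kk}I)\hat b_k\|\le\|B\Sigma B'-XX'\|+|V_{kk}-\mathcal V_{kk}|\le2\|B\Sigma B'-XX'\|\lesssim\|U\|.$$
The component of $\hat b_k$ orthogonal to $b_k$ is therefore $O_p(\|U\|)$. Since both are unit vectors and $\hat b_k'b_k\ge0$, so is $\hat b_k-b_k$. Hence
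$$\|H-\mathcal H\|\lesssim\|BH-B\mathcal H\|\le\|D\|+\|\hat B-B\mathcal H\|\lesssim\|U\|.$$
By (B.9), $H$ may be replaced with $\mathcal H$ on the right of (B.11). In view of (4), this is the last claim. ∎

#### B.2.1 Technical Lemma

In the usual form of Yurinskii's coupling, the Gaussian vector depends on the error tolerance, so an $O_p$ bound does not follow immediately (Cattaneo, Masini, and Underwood, 2024, Remark 2.1). A bound in mean avoids this issue.

**Lemma B.2.** *Let $\zeta_1,\dots,\zeta_N$ be independent centered vectors in $\mathbb R^d$, with sum $S$ and $\mu=\sum_iE\|\zeta_i\|^3<\infty$. On a possibly enlarged probability space, there is $\gamma\sim N(0,E[SS'])$ with $E\|S-\gamma\|\le4(d\mu)^{1/3}$.*

**Proof.** We use the Kantorovich–Rubinstein theorem (Dudley, 2002, Theorem 11.8.2). For two laws on $\mathbb R^d$ with finite first moments, the minimum of $E\|S-\gamma\|$ over couplings is attained and equals the supremum of $|Eh(S)-Eh(\gamma)|$ over 1-Lipschitz functions $h$. An optimal coupling can be realized with the given $S$ by drawing $\gamma$ from its conditional law. It thus suffices to bound the supremum, and we may assume $\mu>0$.

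Let $h$ be 1-Lipschitz and put $h_\sigma(x)=Eh(x+\sigma\eta)$, where $\eta\sim N(0,I_d)$. Then $|h_\sigma-h|\le\sigma\sqrt d$. For a unit vector $v$, differentiating the Gaussian density gives
$$\partial_v^2h_\sigma(x)=\sigma^{-2}E\big[h(x+\sigma\eta)\,((v'\eta)^2-1)\big],$$
which is $2\sigma^{-2}$-Lipschitz in $x$. So the second-order Taylor expansion of $h_\sigma(x+w)$ at $x$ has error at most $\|w\|^3/(3\sigma^2)$.

Take $\gamma_i\sim N(0,E[\zeta_i\zeta_i'])$, independent of each other and of the $\zeta_i$. The Gaussian moment bound $E\|\gamma_i\|^4\le3(E\|\gamma_i\|^2)^2$ implies $E\|\gamma_i\|^3\le3E\|\zeta_i\|^3$. Replace $\zeta_i$ by $\gamma_i$ one index at a time, expanding $h_\sigma$ at the sum of the other terms. The terms of order at most two have equal expectations. Hence
$$\Big|Eh(S)-Eh\Big(\sum_i\gamma_i\Big)\Big|\le2\sigma\sqrt d+\frac{4\mu}{3\sigma^2}.$$
Choose $\sigma=(\mu/\sqrt d)^{1/3}$. ∎

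## Appendix C – Additional Discussion

The following example is not used in the proofs. It shows that the approximation by $\mathbb G_B$ can fail if the eigenvalues are distinct for each $N$ but not uniformly separated.

Take $M=1$, $K=2$, $T=3$, and $J=\lfloor N^{1/6}\rfloor$. Let $z_{it}=z_i$ be i.i.d. uniform on $[0,1]$, with $\phi_j(x)=\sqrt2\cos(j\pi x)$, $\alpha=0$, and $\beta=(\phi_1,\phi_2)'$. Choose factors with $\bar f=0$ and $\Sigma=\operatorname{diag}(1+1/N,1)$. Let $\varepsilon_{it}=\eta_if_{t,1}$, where the $\eta_i$ are i.i.d. standard normal and independent of $Z$.

Assumptions A.1–A.5 hold with $\kappa=4$, and both $\Delta$ and CRW's bound tend to zero. The matrix $\mathcal H$ is diagonal. The last column of $\mathbb N$ vanishes because $\sum_tf_{t,1}f_{t,2}=0$. So the second column of $\mathbb G_B$ is zero.

On the other hand, $u_t=wf_{t,1}$, where $\sqrt Nw\sim N(0,\hat Q_1^{-1})$ given $Z$, and $\|\hat Q_1-I\|=o_p(1)$. Thus $X=\tilde BG'$ and $\hat B=\tilde BH$, with $\tilde B=B+(w,0)$. The second column $(H_{12},H_{22})'$ of $H$ has norm $1+o_p(1)$ and is an eigenvector of
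$$A=\sqrt N(\Sigma\tilde B'\tilde B-I)=\sqrt N\begin{pmatrix}2w_1&w_2\\w_2&0\end{pmatrix}+o_p(1).$$
The first row of the eigenvector equation gives $|A_{12}H_{22}|\le2\|A\|\,|H_{12}|$. Since $\|A\|=O_p(1)$ and $A_{12}\to_dN(0,1)$, we obtain $1/H_{12}=O_p(1)$. The second column of $\sqrt{NT}(\hat B-BH)$ is $\sqrt{3N}\,wH_{12}$. Its norm diverges in probability, because $N\|w\|^2/J\to_p1$.
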